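# Weak Greedy Algorithms for nearly orthonormal bases: the worst case and the Macaev threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an orthonormal basis, the Weak Greedy Algorithm with weakness sequence $\{t_k\}$ converges if and only if $\sum t_k^2=\infty$. Convergence for all dictionaries requires the much stronger condition found by Temlyakov. We construct a single Riesz basis for which this stronger condition is already necessary. Its Gram matrix $G$ is an arbitrarily small compact perturbation of the identity. On the other hand, for a normalized Riesz basis with $G-I$ in the Macaev ideal, the condition $\sum t_k^2=\infty$ remains the criterion, and Gauss–Seidel relaxation converges in every order. No weaker bound on the singular values of $G-I$ gives either conclusion.

## 1. Introduction

This paper studies what happens to the convergence criterion for the Weak Greedy Algorithm (WGA) when an orthonormal basis is slightly perturbed. Our starting point is Temlyakov's paper [T2].

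We first fix notation. Let $H$ be a real separable Hilbert space of infinite dimension. A dictionary $\mathcal D$ is a set of unit vectors with dense span. For $f\in H$ and $g\in\mathcal D$ put
$$\rho(f):=\sup_{g\in\mathcal D}|\langle f,g\rangle|,\qquad \pi_gf:=f-\langle f,g\rangle g.$$
An *orbit* is a sequence $f_0=f$, $f_m=\pi_{\varphi_m}f_{m-1}$, with arbitrary $\varphi_m\in\mathcal D$. Let $\tau=\{t_k\}_{k=1}^\infty\subset[0,1]$.

**Weak Greedy Algorithm.** *A realization of WGA$(\tau)$ is an orbit such that*
$$|\langle f_{m-1},\varphi_m\rangle|\ge t_m\rho(f_{m-1}),\qquad m=1,2,\dots.$$

We say that WGA$(\tau)$ *converges for* $\mathcal D$ if $\|f_m\|\to0$ for every $f\in H$ and every realization. Jones [J] proved convergence for constant positive $\tau$. General sequences were introduced in [T1].

**Theorem A** ([T1]). *For an orthonormal basis, WGA$(\tau)$ converges if and only if $\sum t_k^2=\infty$.*

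Following [T2], we write $\tau\in\mathcal V$ if there are integers $0=q_0<q_1<\dots$ such that, with $\Delta q_s:=q_s-q_{s-1}$,
$$\sum_s\frac{2^s}{\Delta q_s}<\infty,\qquad \sum_s2^{-s}\sum_{k\le q_s}t_k^2<\infty.\tag{1.1}$$

**Theorem B** ([T2]; [LT] for monotone $\tau$). *WGA$(\tau)$ converges for all dictionaries if and only if $\tau\notin\mathcal V$. For nonincreasing $\tau$ this condition is equivalent to $\sum t_k/k=\infty$.*

Novikov [N] recently expressed the condition $\tau\notin\mathcal V$ as the divergence of an explicit series. Borodin and Kopecká [BK] extended Theorem B to projections onto uniformly quasi-symmetric convex sets. Spivak and Temlyakov [ST] ask for criteria for individual dictionaries, with $f$ in the closed convex hull $A_1(\mathcal D)$ of $\pm\mathcal D$.

The gap between Theorems A and B is wide. The sequence $t_k=k^{-1/2}$ suffices in Theorem A, while $t_k=(\log(k+2))^{-1-\delta}$, $\delta>0$, fails in Theorem B. The counterexamples of [LT] and [T2] turn the residual slowly, using many dictionary elements in one plane. This suggests that redundancy causes the gap. We show that the whole gap occurs without any redundancy.

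A dictionary $\{g_i\}$ is a *normalized Riesz basis* if its Gram matrix $G=(\langle g_i,g_j\rangle)$ satisfies $aI\le G\le bI$ on $\ell_2$ for some $0<a\le b<\infty$. Every symmetric matrix with unit diagonal and such bounds arises in this way. We write $\sigma_1(R)\ge\sigma_2(R)\ge\dots$ for the singular values of a compact operator $R$.

**Theorem 1.1.** *For every $\varepsilon\in(0,1/2]$ there is a normalized Riesz basis $\mathcal D$ with $G-I$ compact,*
$$\|G-I\|\le\varepsilon,\qquad \sigma_j(G-I)\le \frac{C}{\log(j+1)},$$
*such that, for every $\tau$, WGA$(\tau)$ converges for $\mathcal D$ if and only if $\tau\notin\mathcal V$. Here $C$ is an absolute constant. If $\tau\in\mathcal V$ is nonincreasing, then divergence occurs for a finite linear combination of elements of $\mathcal D$, and hence for some $f\in A_1(\mathcal D)$.*

A slightly faster decay of the singular values restores Theorem A.

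**Theorem 1.2.** *Let $\mathcal D$ be a normalized Riesz basis such that $G-I$ belongs to the Macaev ideal, that is, $G-I$ is compact and*
$$\sum_{j=1}^\infty\frac{\sigma_j(G-I)}{j}<\infty.\tag{1.2}$$
*Then every orbit satisfies*
$$\|f_p-f_q\|^2\le C(\mathcal D)\big(\|f_p\|^2-\|f_q\|^2\big),\qquad p<q,\tag{1.3}$$
*and so converges in norm. WGA$(\tau)$ converges for $\mathcal D$ if and only if $\sum t_k^2=\infty$.*

Condition (1.2) is sharp.

**Theorem 1.3.** *Let $\omega_j\downarrow0$, $\sum\omega_j/j=\infty$, and $\varepsilon\in(0,1/2]$. There is a normalized Riesz basis with $\|G-I\|\le\varepsilon$ and $\sigma_j(G-I)\le\omega_j$ for all $j$ which has the following properties.*

1. *WGA$(\tau)$ fails to converge for some nonincreasing $\tau$ with $\sum t_k^2=\infty$.*
2. *Some orbit uses every element of the basis infinitely often and does not converge in norm.*

Theorems 1.1 and 1.2, with Theorem B, give a complete answer on the logarithmic scale.

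**Corollary 1.1.** *Let $\alpha>0$. WGA$(\tau)$ converges for all normalized Riesz bases with $\sigma_j(G-I)=O((\log(j+1))^{-\alpha})$ if and only if*
$$\sum t_k^2=\infty\quad\text{in the case }\alpha>1,\qquad\qquad \tau\notin\mathcal V\quad\text{in the case }\alpha\le1.$$

In coordinates, $\pi_{g_i}$ describes the change of the error when the $i$th equation of a system $Gz=w$ is solved for the $i$th unknown. Thus orbits are Gauss–Seidel relaxations in an arbitrary order. For a finite positive definite system, Ostrowski's free steering theorem [Ost] gives convergence to the solution whenever every index is used infinitely often. Theorems 1.2 and 1.3 determine, in terms of singular values, how far this extends to $\ell_2$.

**Corollary 1.2.** *Let $\omega_j\downarrow0$. The free steering theorem holds, with convergence in norm, for all bounded and boundedly invertible positive definite matrices $G$ with unit diagonal and $\sigma_j(G-I)\le\omega_j$ if and only if $\sum\omega_j/j<\infty$.*

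We do not determine the criterion on $\tau$ for each individual Riesz basis, nor for the classes lying between (1.2) and $\sigma_j=O(1/\log j)$.

Several earlier ideas are relevant. Inequality (1.3) is the one Sakai [S] proved for quasi-periodic products of finitely many projections. Unrestricted products of finitely many projections may diverge [P], [KM], but not when the subspaces have finite codimension [Ba]. Our induction in Lemma 2.2 resembles the arguments of [Ba] and [GT]. Lemma 2.1 is a Rademacher–Menshov chaining argument with jump counting, as in [Bo].

The effect of triangular truncation on one Gauss–Seidel sweep was studied by Oswald [Osw]. The role of the Macaev ideal in triangular truncation and factorization is classical; see [GK] and [L]. Our counterexamples use the unboundedness of these operations to transport a residual with almost no loss of norm. For Theorem 1.1 this must be done in the number of steps that (1.1) allows, up to a constant factor.

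Theorem 1.2 is proved in Section 2. Theorems 1.1 and 1.3 are proved in Section 3.

## 2. Proof of convergence

For a sequence $y(m)$ in a Hilbert space and an interval $W=[p,q]$ of integers put
$$\operatorname{Var}(y,W):=\max_{p\le m_0<\dots<m_l\le q}\Big(\sum_{j=1}^l\|y(m_j)-y(m_{j-1})\|^2\Big)^{1/2}.$$
This is a seminorm in $y$. It is subadditive over two adjacent intervals, and its square is superadditive over nonoverlapping intervals. Write $\|R\|_{\mathcal M}:=\sum_j\sigma_j(R)/j$.

**Lemma 2.1.** *For a compact operator $R$ on $\ell_2$ and any $y(p),\dots,y(q)\in\ell_2$,*
$$\Big(\sum_i\max_{p\le m\le q}\big|\big(R(y(m)-y(p))\big)_i\big|^2\Big)^{1/2}\le3\|R\|_{\mathcal M}\operatorname{Var}(y,[p,q]).$$

*Proof.* We may assume that the variation equals 1. For $l\ge0$ form a set $Y_l$ as follows. Select $y(p)$, and then repeatedly select the first later term whose distance from the last selected term exceeds $2^{-l}$. Then $|Y_l|\le4^l$, $Y_0=\{y(p)\}$, and every $y(m)$ lies within $2^{-l}$ of $Y_l$. To each $z\in Y_l$, $l\ge1$, assign a point $z^*\in Y_{l-1}$ with $\|z-z^*\|\le2^{1-l}$.

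Suppose first that $\|R\|\le1$ and that $R$ has rank at most $n$. Let $R_i$ be its $i$th row and let $L:=\lceil\log_4n\rceil$. The maximum in the lemma does not exceed
$$2^{-L}\|R_i\|+\sum_{l=1}^L\Big(\sum_{z\in Y_l}|(R(z-z^*))_i|^2\Big)^{1/2}.$$
As a function of $i$, the first term has $\ell_2$-norm at most $2^{-L}\sqrt n\le1$. Each of the other terms has norm at most 2. The total is at most $2L+1\le3\sum_{j\le n}1/j$.

In general, the Schmidt expansion gives $R=\sum_n(\sigma_n(R)-\sigma_{n+1}(R))R^{(n)}$, where $\|R^{(n)}\|\le1$ and $R^{(n)}$ has rank at most $n$. The triangle inequality and summation by parts finish the proof. ∎

**Lemma 2.2.** *Under the assumptions of Theorem 1.2, inequality (1.3) holds.*

*Proof.* Put $B:=G-I$. Write $f_m=\sum_iy_i(m)g_i$ and $r(m):=Gy(m)$, so that $r_i(m)=\langle f_m,g_i\rangle$. If $\varphi_m=g_i$, then step $m$ changes only $y_i$, and after this step
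$$r_i(m)=0,\qquad\text{that is,}\qquad y_i(m)=-(By(m))_i.\tag{2.1}$$
For $W=[p,q]$ put
$$d(W)^2:=\sum_{p<m\le q}\|y(m)-y(m-1)\|^2=\|f_p\|^2-\|f_q\|^2.$$
It is enough to prove that
$$\operatorname{Var}(y,W)\le Cd(W).\tag{2.2}$$
In this proof constants depend only on $\mathcal D$.

Let $F_0$ be a finite set of indices, $T$ its complement, and $P_T$ the coordinate projection. We have $\sigma_j(P_TB)\le\min(\sigma_j(B),\|P_TB\|)$, and $\|P_TB\|\to0$ as $F_0$ exhausts the indices. By (1.2) we can therefore fix $F_0$ so that $\eta:=\|P_TB\|_{\mathcal M}$ satisfies
$$6\eta(1+b/a)\le1/2.\tag{2.3}$$

Consider any interval $W'=[p',q']$ and an index $i\in T$ used in it. The increment of $y_i$ over $W'$ is the sum of its first jump and its increment between the first and the last use of $i$. By (2.1), the latter is, up to sign, an increment of $(By)_i$. Lemma 2.1 gives
$$\|y_T(q')-y_T(p')\|\le d(W')+6\eta\operatorname{Var}(y,W').$$
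Taking the $\ell_2$-sum over the intervals of a partition of $W$, we obtain
$$\operatorname{Var}(y_T,W)\le d(W)+6\eta\operatorname{Var}(y,W).\tag{2.4}$$

We now prove (2.2) for intervals in which all indices used belong to $F\cup T$, where $F\subset F_0$, by induction on $|F|$. For $F=\emptyset$ it follows from (2.3) and (2.4).

Let $F\ne\emptyset$. Increments inside $W$ satisfy
$$\Delta y_F=G_{FF}^{-1}(\Delta r_F-G_{FT}\Delta y_T).$$
Hence
$$\operatorname{Var}(y,W)\le a^{-1}\operatorname{Var}(r_F,W)+(1+b/a)\operatorname{Var}(y_T,W).$$
In view of (2.3) and (2.4), it remains to show that $\operatorname{Var}(r_F,W)\le Cd(W)$.

Cut $W$, from left to right, into shortest intervals $W_1,\dots,W_l$ in each of which all indices of $F$ are used, and a remainder $W_{l+1}$. The remainder misses an index of $F$. So does each of $W_1,\dots,W_l$ when its last step is removed. By the induction hypothesis,
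$$\operatorname{Var}(r_F,W_j)\le b\operatorname{Var}(y,W_j)\le Cd(W_j),\qquad j\le l+1.\tag{2.5}$$
For $j\le l$, each of the finitely many coordinates of $r_F$ vanishes somewhere in $W_j$. Therefore
$$\max_{m\in W_j}\|r_F(m)\|\le Cd(W_j),\qquad j\le l.\tag{2.6}$$

Take a partition of $W_1\cup\dots\cup W_l$. Estimate the increments with both endpoints in one $W_j$ by (2.5), and the other increments by (2.6). Each $W_j$ contains endpoints of a bounded number of increments of the second kind. Thus the sum of the squared increments of $r_F$ is at most $C\sum_jd(W_j)^2\le Cd(W)^2$. Adding the estimate (2.5) for $W_{l+1}$ completes the induction. ∎

**Lemma 2.3.** *If $\sum t_k^2<\infty$, then WGA$(\tau)$ fails to converge for every normalized Riesz basis.*

*Proof.* Choose $m_0$ with $4b\sum_{m>m_0}t_m^2\le1$. Put $c_m:=2t_m$ for $m>m_0$. For $m=m_0,\dots,1$ put
$$c_m:=a^{-1}\Big(2+\sum_{m<l\le m_0}c_l\Big).$$
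The basis is weakly null. We can therefore choose distinct elements $\varphi_0,\varphi_1,\dots$ of it such that the numbers $e_m:=\sum_{l>m}c_l\langle\varphi_l,\varphi_m\rangle$ satisfy $\sum_{m\ge1}e_m^2\le a/2$.

Define $z\in H$ by $\langle z,\varphi_0\rangle=\sqrt{a/2}$, by $\langle z,\varphi_m\rangle=-e_m$ for $m\ge1$, and by orthogonality to the other basis elements. Then $0<\|z\|\le1$. The vectors $f_m:=z+\sum_{l>m}c_l\varphi_l$ satisfy $f_m\perp\varphi_m$ for $m\ge1$. So they form an orbit, with $\langle f_{m-1},\varphi_m\rangle=c_m$.

For $m>m_0$ we have $\|f_{m-1}\|\le2$, and hence $c_m\ge t_m\rho(f_{m-1})$. For $m\le m_0$ we have $\|f_m\|\le ac_m$. Since distinct basis elements satisfy $|\langle g,g'\rangle|\le1-a$, this gives $\rho(f_{m-1})=c_m$. The orbit is thus a realization of WGA$(\tau)$, and its limit is $z\ne0$. ∎

*Proof of Theorem 1.2.* Every orbit is a Cauchy sequence by Lemma 2.2. Every realization of WGA$(\tau)$ satisfies
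$$\sum_mt_m^2\rho(f_{m-1})^2\le\|f\|^2.\tag{2.7}$$
If $\sum t_m^2=\infty$, then $\liminf\rho(f_m)=0$. The limit is then orthogonal to $\mathcal D$ and equals zero. The converse is Lemma 2.3. ∎

## 3. Construction of counterexamples

We first reduce the problem to the construction of approximate orbits. A *path* is a finite sequence $x^0,\dots,x^L$ together with elements $g^1,\dots,g^L\in\mathcal D$ such that $x^l-x^{l-1}$ is a multiple of $g^l$. We call the passage from $x^{l-1}$ to $x^l$ a *move along* $g^l$. The *length*, *defect* and *height* of the path are, respectively,
$$L,\qquad\sum_{l=1}^L\langle x^l,g^l\rangle^2,\qquad\max_{0\le l\le L}\rho(x^l).$$

Let $x'-x$ be a multiple of $g$. Splitting off the component along $g$, we get for any $f$
$$\|\pi_gf-x'\|^2=\|f-x\|^2-\langle f-x,g\rangle^2+\langle x',g\rangle^2,\tag{3.1}$$
$$\|f-x'\|^2\le\|f-x\|^2+2\langle f,g\rangle^2+2\langle x',g\rangle^2.\tag{3.2}$$

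**Lemma 3.1.** *Let a normalized Riesz basis contain elements $h_1,h_2,\dots$, each orthogonal to all other elements. Suppose that for all large $s$ there is a path from a unit vector $x_s$ to a unit vector $x_{s+1}$ whose points and moves involve no $h_m$. Let it have length $L_s$, defect $\delta_s$, and height at most $\rho_s$, where $\rho_s$ is nonincreasing. Suppose that there are integers $0=q_0<q_1<\dots$ with $\Delta q_s\ge\max(4L_s,\rho_s^{-2})$ for large $s$, and that*
$$\sum_s\delta_s<\infty,\qquad\sum_s\rho_s^2\sum_{m\le q_s}t_m^2<\infty.$$
*Then some realization of WGA$(\tau)$ has $\|f_m\|\ge1/2$ for all $m$.*

*Proof.* Choose $s_1$ so large that the assumptions hold for $s\ge s_1$ and
$$\sum_{s\ge s_1}\Big(2\delta_s+18\rho_s^2\sum_{m\le q_s}t_m^2\Big)\le\frac14.\tag{3.3}$$
Let $Q_s:=(q_{s-1},q_s]$, and for $m\in Q_s$ put $s(m):=\max(s,s_1)$. Take
$$f:=x_{s_1}+\sum_{m\ge1}3t_m\rho_{s(m)}h_m.$$
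For $m\le q_{s_1-1}$ choose $\varphi_m=h_m$. These steps are admissible because $\rho(f_{m-1})\le3\rho_{s_1}$.

During $Q_s$, $s\ge s_1$, a marker $x$ travels along the path from $x_s$ to $x_{s+1}$. Put
$$\theta_s:=\Big(\frac2{\Delta q_s}\sum_{m\in Q_s}t_m^2\Big)^{1/2},$$
and call $m\in Q_s$ *quiet* if $t_m\le\theta_s$. At least half of the elements of $Q_s$ are quiet. At time $m\in Q_s$ we apply the following rules.

(a) If $\rho(f_{m-1})>3\rho_s$, choose $\varphi_m$ with $|\langle f_{m-1},\varphi_m\rangle|=\rho(f_{m-1})$. The marker stays in place.

(b) Otherwise, if $m$ is quiet, advance the marker until it has made a move along some $g$ with $|\langle f_{m-1},g\rangle|\ge3\theta_s\rho_s$, or until the path ends. If such a move is made, put $\varphi_m=g$.

(c) If $\varphi_m$ is still undefined, put $\varphi_m=h_m$.

The maximum in (a) is attained because the basis is weakly null. Rule (a) never selects $h_l$ with $l\ge m$, since its coefficient is at most $3\rho_s$. So at time $m$ the coefficient of $h_m$ is still $3t_m\rho_s$. It follows that all three rules give admissible steps of WGA$(\tau)$.

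Let $E$ be the squared distance from the current residual to the marker. Initially
$$E\le9\sum_{s\ge s_1}\rho_s^2\sum_{m\le q_s}t_m^2.$$
By (3.1) with $x'=x$, a step along $h_m$ does not increase $E$, and a step (a) decreases it by at least $(2\rho_s)^2-\rho_s^2=3\rho_s^2$. By (3.1) and (3.2), the increases of $E$ caused by the moves of the $s$th path add up to at most
$$2\delta_s+18\theta_s^2\rho_s^2L_s\le2\delta_s+9\rho_s^2\sum_{m\in Q_s}t_m^2.$$

By (3.3), the initial value of $E$ and all its increases sum to at most $1/4$. Hence $Q_s$ contains at most $\rho_s^{-2}/12\le\Delta q_s/4$ steps of type (a). Rule (b) is therefore applied at least $\Delta q_s/4\ge L_s$ times, and the marker does reach $x_{s+1}$ by time $q_s$. This justifies the construction by induction on $s$.

We have obtained $\|f_{q_s}-x_{s+1}\|\le1/2$ for all $s\ge s_1$. Since $\|f_m\|$ is nonincreasing, the lemma follows. ∎

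Both counterexamples use the following family of bases.

**Chain of blocks.** Let $n_0=1$, and let $n_s,\mu_s$, $s\ge1$, be positive integers. Let $K_s$ be real $n_s\times n_s$ matrices with
$$\|K_s\|\le\varepsilon\le1/2,\qquad K_s\mathbf 1=K_s^T\mathbf 1=0,$$
where $\mathbf 1=(1,\dots,1)$. Put
$$I_s:=\{1,\dots,n_{s-1}\}\times\{1,\dots,n_s\}\times\{0,\dots,\mu_s-1\},\qquad N_s:=|I_s|.$$
We regard these sets as disjoint. For $\alpha=(\alpha_1,\alpha_2,\alpha_3)\in I_s$ and $\beta=(\beta_1,\beta_2,\beta_3)\in I_{s+1}$ define
$$B_{\alpha\beta}=B_{\beta\alpha}:=\frac{n_s}{\sqrt{N_sN_{s+1}}}\,(K_s)_{\alpha_2\beta_1}.$$
All other entries of $B$ are zero. We add countably many zero rows and columns for the elements $h_m$.

On $I_s$, functions of $\alpha_1$ with zero mean are orthogonal to functions of $\alpha_2$ with zero mean. So $B$ is unitarily equivalent to the orthogonal sum of a zero operator and the operators
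$$\begin{pmatrix}0&K_s\\K_s^T&0\end{pmatrix}\quad\text{on }\mathbf 1^\perp\oplus\mathbf 1^\perp.$$
Thus $\|B\|\le\varepsilon$, and the nonzero singular values of $B$ are those of the matrices $K_s$, each taken twice. Let $\mathcal D=\{g_\alpha\}\cup\{h_m\}$ be a normalized Riesz basis with Gram matrix $I+B$.

For functions $U$ on $I_s$ and $V$ on $I_{s+1}$ put
$$x(U,V):=N_s^{-1/2}\sum_{\alpha\in I_s}U_\alpha g_\alpha+N_{s+1}^{-1/2}\sum_{\beta\in I_{s+1}}V_\beta g_\beta.$$
We shall join the unit vectors $x_s:=x(1,0)$ and $x_{s+1}=x(0,1)$. Let $\bar U_i$ be the mean of $U$ over $\{\alpha_2=i\}$, and let $\bar V_i$ be the mean of $V$ over $\{\beta_1=i\}$. For $x=x(U,V)$, $\alpha\in I_s$ and $\beta\in I_{s+1}$,
$$N_s^{1/2}\langle x,g_\alpha\rangle=U_\alpha+(K_s\bar V)_{\alpha_2},\qquad N_{s+1}^{1/2}\langle x,g_\beta\rangle=V_\beta+(K_s^T\bar U)_{\beta_1}.\tag{3.4}$$
The only other nonzero inner products occur on $I_{s-1}$ and $I_{s+2}$. They are, respectively, entries of the vectors
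$$N_{s-1}^{-1/2}K_{s-1}\tilde U,\qquad N_{s+2}^{-1/2}K_{s+1}^T\tilde V,\tag{3.5}$$
where $\tilde U_j$ is the mean of $U$ over $\{\alpha_1=j\}$ and $\tilde V_j$ is the mean of $V$ over $\{\beta_2=j\}$.

For Theorem 1.1 we take
$$n_s:=2^{\lfloor s/4\rfloor},\qquad N_s:=2^s,\qquad\text{so that}\quad\mu_s\ge n_s\ge n_{s-1}.$$
The next procedure plays the role of the Equalizer of [T2].

**Conveyor.** Fix $s\ge2$ and write $n=n_s$. Let $p(z)=\sum_{l=0}^Mp_lz^l$, $M<n/2$, be a polynomial with nonnegative coefficients, with $p(1)=1$, and with no zeros on the unit circle. Write $\|p\|^2:=\sum p_l^2$. Let $P$ be the circulant matrix $P_{ij}=p_{i-j}$, where indices are taken modulo $n$ and $p_l=0$ for $M<l<n$. Define
$$K_s=K:=P^TP^{-1}-I.$$
This is a normal matrix with eigenvalues $p(\zeta)/\overline{p(\zeta)}-1$, where $\zeta^n=1$. Circulant matrices commute, so
$$K\mathbf 1=K^T\mathbf 1=0,\qquad KP=P^T-P,\qquad K^TP^T=P-P^T.$$

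Let $\chi^J$ be the indicator of $\{1,\dots,J\}$, $0\le J\le n$. Put
$$u^J:=\mathbf 1-P^T\chi^J,\qquad v^J:=P\chi^J.$$
As $J$ grows, $u^J$ decreases from $\mathbf 1$ to $0$, and $v^J$ increases from $0$ to $\mathbf 1$. The relations above give the key identities
$$u^J+Kv^J=\mathbf 1-v^J,\qquad v^J+K^Tu^J=\mathbf 1-u^J.\tag{3.6}$$
Call $i$ *interior* if $M<i\le n-M$. For interior $i$,
$$u_i^J=1\quad(J<i),\qquad v_i^J=1\quad(J\ge i).\tag{3.7}$$
Consequently an interior coordinate changes only while the corresponding expression in (3.6) is zero or small.

**Lemma 3.2.** *Suppose that in a chain of blocks with the above $n_s$ and $N_s$, the matrix $K_s$ is given by the Conveyor. Then for every integer $k\ge1$ there is a path from $x_s$ to $x_{s+1}$ of length at most $3k2^s$, height at most $7\cdot2^{-s/2}$, and defect at most*
$$2\|p\|^2+\frac{12}k+\frac{64kM}n.$$

*Proof.* We round the coordinates to multiples of $1/k$, staggering the thresholds:
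$$U^J_\alpha:=\frac1k\Big\lfloor ku^J_{\alpha_2}+\frac{\alpha_3}{\mu_s}\Big\rfloor,\qquad V^J_\beta:=\frac1k\Big\lfloor kv^J_{\beta_1}+\frac{\beta_3}{\mu_{s+1}}\Big\rfloor.$$
Each rounding error is at most $1/k$. The means are much more accurate. Indeed, Hermite's identity $\sum_{l=0}^{\mu-1}\lfloor y+l/\mu\rfloor=\lfloor\mu y\rfloor$ gives, in the Euclidean norm,
$$\|\bar U^J-u^J\|\le\frac{\sqrt n}{k\mu_s}\le\frac1k,\qquad\|\bar V^J-v^J\|\le\frac1k.$$
So rounding changes each expression in (3.4) by at most $2/k$.

For $J=1,\dots,n$ we make two passes. The first changes $V^{J-1}$ into $V^J$, and the second changes $U^{J-1}$ into $U^J$. In a pass, only coefficients that differ are moved, one at a time. Coefficients of $U$ with the same $(\alpha_2,\alpha_3)$ are moved consecutively, and so are coefficients of $V$ with the same $(\beta_1,\beta_3)$.

*Length.* Each coefficient is monotone and takes values in $\{0,1/k,\dots,1\}$. It therefore moves at most $k$ times, and the length is at most $k(N_s+N_{s+1})=3k2^s$.

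*Defect.* Elements of one block are orthogonal. So the inner product recorded after a move equals its value at the end of the pass.

Suppose that $V_\beta$ moves in round $J$ and that $i=\beta_1$ is interior. Then $J\le i$, and by (3.6) and (3.7),
$$(v^J+K^Tu^{J-1})_i=(v^J-v^{J-1})_i+1-u_i^{J-1}=p_{i-J}.$$
The moves of $V_\beta$ thus contribute at most $(2\|p\|^2+8/k)/N_{s+1}$ in total.

Suppose that $U_\alpha$ moves in round $J$ and that $i=\alpha_2$ is interior. Then $J\ge i$ and $(u^J+Kv^J)_i=0$. The moves of $U_\alpha$ contribute at most $4/(kN_s)$.

By (3.6), at the beginning and the end of any pass all expressions in (3.4) have modulus at most $2+2/k\le4$. Noninterior indices make up the fraction $2M/n$ of each of the two blocks. They contribute at most $64kM/n$. Summing the three contributions gives the stated bound.

*Height.* During a pass, the vector of means that is being changed, $\bar U$ or $\bar V$, stays coordinatewise between its initial and final values. These differ in norm by at most $\|p\|+2/k\le3$. Hence the expressions in (3.4) never exceed 7 in modulus.

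The functions $U^J$ do not depend on $\alpha_1$. By the chosen order of moves, $\tilde U$ always differs from a constant vector by at most $1/\mu_s$ in each coordinate. Since $K_{s-1}\mathbf 1=0$, we get $\|K_{s-1}\tilde U\|\le\sqrt{n_{s-1}}/\mu_s\le1$. In the same way $\|K_{s+1}^T\tilde V\|\le1$. The bound on the height now follows from (3.4) and (3.5). ∎

It remains to find a polynomial with both a small norm and a small argument.

**Lemma 3.3.** *Let $n=2^\nu$ with $\nu$ large, and let $d:=\lfloor\nu^{1/3}\rfloor$. There is a polynomial $p$, admissible for the Conveyor, with $M\le n2^{-d}$, $\|p\|^2\le2\nu^{-4/3}$, and*
$$|\arg p(e^{2\pi i\xi/n})|\le\frac C{d+\log_2^+|\xi|},\qquad0<|\xi|\le n/2.\tag{3.8}$$

*Proof.* For $d<r\le\nu$ put $m_r:=n2^{-r}$ and $D_r(z):=m_r^{-1}(z+\dots+z^{m_r})$. Define
$$p(z):=\prod_{r=d+1}^\nu\Big(1-\frac1r+\frac1rD_r(z)\Big).\tag{3.9}$$
Its coefficients are nonnegative, $p(1)=1$, $p(0)=d/\nu$, and its degree is less than $n2^{-d}$.

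On the unit circle each factor has real part at least $1/2$. For $z=e^{2\pi i\xi/n}$,
$$|\operatorname{Im}D_r(z)|\le\min\Big(2\pi|\xi|2^{-r},\frac{2^r}{2|\xi|}\Big)\le2\pi\,2^{-|r-\log_2|\xi||}.$$
Therefore
$$|\arg p(z)|\le4\pi\sum_{r>d}r^{-1}2^{-|r-\log_2|\xi||}.$$
Splitting this sum at $r=\frac12\log_2^+|\xi|$ gives (3.8).

For large $\nu$ it follows that $|\arg p|\le\pi/6$ on the circle, so that $|p|^2\le2\operatorname{Re}p^2$ there. The mean value property gives $\|p\|^2\le2p(0)^2\le2\nu^{-4/3}$. ∎

*Proof of Theorem 1.1.* For $s\ge s_0$ let $K_s$ be given by the Conveyor with the polynomial of Lemma 3.3, where $\nu=\lfloor s/4\rfloor$ and $d=d_s$. Put $K_s=0$ for $s<s_0$. By (3.8), the nonzero singular values of $K_s$ are bounded by the numbers
$$\frac{2C}{d_s+\log_2|j|},\qquad1\le|j|\le n_s/2.$$
So $\|K_s\|\le\varepsilon$ for all $s$ if $s_0$ is large. For $y>0$, the number of singular values of $B$ exceeding $2C/y$ is at most $4\sum_s2^{y-d_s}\le C'2^y$. Hence $B$ is compact and $\sigma_j(B)\le C''/\log(j+1)$.

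By Lemmas 3.2 and 3.3, for $s\ge s_0$ and any integer $1\le k_s\le s^2$ there is a path from $x_s$ to $x_{s+1}$ with
$$L_s\le3k_s2^s,\qquad\delta_s\le C(k_s^{-1}+s^{-4/3}),\qquad\text{height}\le\rho_s:=7\cdot2^{-s/2}.\tag{3.10}$$
The basis does not depend on the numbers $k_s$.

If $\tau\notin\mathcal V$, then WGA$(\tau)$ converges by Theorem B. Let $\tau\in\mathcal V$, and take $q_s$ from (1.1). For large $s$ put
$$k_s:=\min\Big(s^2,\Big\lfloor\frac{\Delta q_s}{12\cdot2^s}\Big\rfloor\Big).$$
Then $\sum1/k_s<\infty$. By (1.1) and (3.10) all assumptions of Lemma 3.1 hold, and WGA$(\tau)$ fails to converge.

Now let $\tau\in\mathcal V$ be nonincreasing. By Theorem B, the numbers $\theta_s:=t_{2^{s-1}}$ are summable. Take $k_s:=\lfloor1/\max(\theta_s,s^{-2})\rfloor$. By (3.10) there is $s_1\ge s_0$ with
$$\sum_{s\ge s_1}(2\delta_s+18\theta_s^2\rho_s^2L_s)\le1/4.$$
Start from the finite combination
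$$f:=x_{s_1}+\sum_{m\le2^{s_1}}3t_m\rho_{s_1}h_m.$$
In the first $2^{s_1}$ steps choose $\varphi_m=h_m$. This leaves the residual $x_{s_1}$, where we place the marker.

Then repeat the following, with $s$ denoting the number of the path that contains the marker's next move. If the current residual $f'$ has $\rho(f')>3\rho_s$, make a step as in rule (a). Otherwise advance the marker by one move, say along $g$, and replace $f'$ by $\pi_gf'$ if and only if $|\langle f',g\rangle|\ge3\theta_s\rho_s$.

By (3.1) and (3.2), the squared distance from the residual to the marker never exceeds $1/4$. As before, only finitely many steps (a) occur on each path. Suppose that the marker reaches $x_s$, $s>s_1$, after $m$ steps. At most $m$ coefficients of $f_m$ in $I_s$ are nonzero, and $G\ge I/2$. Hence
$$\tfrac14\ge\|f_m-x_s\|^2\ge\tfrac12(1-m2^{-s}),$$
which gives $m\ge2^{s-1}$. So infinitely many steps are made, and all steps made on the $s$th path, $s\ge s_1$, have weakness parameter at most $\theta_s$. They are therefore admissible. This realization of WGA$(\tau)$ has $\|f_m\|\ge1/2$ for all $m$. ∎

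**Remark 3.1.** The Conveyor also has a finite-dimensional consequence. In (3.9) replace $1/r$ by a small constant $\lambda$, and take $d=\lfloor\nu/2\rfloor$ and $k=\lfloor2^{d/2}\rfloor$. The same estimates give $\|K\|\le C\lambda$ and defect at most $C((1-\lambda)^\nu+2^{-\nu/4})$. Keep only the $N=3\cdot2^s$ elements indexed by $I_s\cup I_{s+1}$, and perform a projection for every move. By (3.1), this orbit uses all $N$ elements and reduces the norm of $x_s$ by at most $CN^{-c\lambda}$. In contrast, for a well-conditioned matrix, a sweep that uses each element exactly once reduces the norm of a unit vector by at least $c/\log^2N$; see [Osw].

For Theorem 1.3 the length of the paths is unimportant, but the singular values must be prescribed exactly. A simpler procedure suffices.

**Rotator.** Given $\lambda_1,\dots,\lambda_m\in[0,1]$, put $n:=4m$ and
$$K_{ij}:=-\frac2n\sum_{l=1}^m\lambda_l\sin\frac{2\pi l(i-j)}n,\qquad\Lambda:=\sum_{l=1}^m\frac{\lambda_l}n\cot\frac{\pi l}n\ge\frac14\sum_{l=1}^m\frac{\lambda_l}l.$$
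The matrix $K$ is antisymmetric and $K\mathbf 1=0$. Apart from zeros, its singular values are the numbers $\lambda_l$, each taken twice.

**Lemma 3.4.** *Suppose that in a chain of blocks $K_s$ is given by the Rotator, with $\Lambda=2k/\pi$ for a positive integer $k$. Then there is a path from $x_s$ to $x_{s+1}$ of defect at most $2\pi^2/k$, all of whose points have the form $x(U,V)$ with $|U|,|V|\le1$.*

*Proof.* Summing the sines, we find
$$w_i:=-\sum_{j<i}K_{ij}=\sum_{j\le i}K_{ji}=\Lambda-\sum_{l=1}^m\lambda_l\frac{\cos((2i-1)\pi l/n)}{n\sin(\pi l/n)}.$$
The cosines are orthogonal as functions of $i$, and $n\sin(\pi l/n)\ge2l$. Hence $n^{-1}\sum_i(w_i-\Lambda)^2\le1$.

Let $\phi_r:=r/\Lambda$, so that $\phi_0=0$ and $\phi_k=\pi/2$. For $r=1,\dots,k$ run through $i=1,\dots,n$. For each $i$, first set the coefficients $U_\alpha$ with $\alpha_2=i$ equal to $\cos\phi_r$, one at a time. Then set the coefficients $V_\beta$ with $\beta_1=i$ equal to $\sin\phi_r$. After these moves the expressions in (3.4) equal, respectively,
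$$\cos\phi_r-(\sin\phi_r-\sin\phi_{r-1})w_i,\qquad\sin\phi_r+(\cos\phi_r-\cos\phi_{r-1})w_i.$$
By the mean value theorem, both have modulus at most $(1+|w_i-\Lambda|)/\Lambda$. The defect is therefore at most
$$\frac{2k}{\Lambda^2}\cdot\frac1n\sum_i(1+|w_i-\Lambda|)^2\le\frac{8k}{\Lambda^2}=\frac{2\pi^2}k.\qquad∎$$

*Proof of Theorem 1.3.* Replacing $\omega_j$ by $\min(\omega_j,\varepsilon)$, we may assume that $\omega_1\le\varepsilon$. By monotonicity, $\sum_l\omega_{Al}/l=\infty$ for every positive integer $A$. So for each $s\ge1$ we can choose $m_s$ and $c_s\in(0,1]$ such that the Rotator with
$$\lambda_l:=c_s\,\omega_{2^{s+2}l},\qquad1\le l\le m_s,$$
has $\Lambda=2^{s+1}/\pi$. Let $K_s$ be its matrix, and form the chain of blocks with $n_s=4m_s$ and $\mu_s:=4^{s+2}$.

A singular value of $B$ can exceed $\omega_j$ only if it comes from a pair $(s,l)$ with $2^{s+2}l<j$. Each pair contributes four singular values. Their number is thus less than $\sum_{s\ge1}4j2^{-s-2}=j$. Hence $\sigma_j(B)\le\omega_j$.

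Lemma 3.4 gives paths with $\delta_s\le2\pi^22^{-s}$. Since $|U|,|V|\le1$, formulas (3.4) and (3.5) bound the inner products with elements of a block $I_r$ by $2\mu_r^{-1/2}$. So the $s$th path has height at most $\rho_s:=2^{-s}$.

Choose increasing integers $\Delta q_s\ge\max(4L_s,4^s)$, and put $t_m:=(\Delta q_s)^{-1/2}$ for $q_{s-1}<m\le q_s$. Then $\tau$ is nonincreasing and $\sum_{m\le q_s}t_m^2=s$. Lemma 3.1 gives a realization with $\|f_m\|\ge1/2$, although $\sum t_m^2=\infty$. This proves property 1.

By (2.7) there are times $l_1<l_2<\dots$ with $\sum_j\rho(f_{l_j})\le1/4$. After step $l_j$ insert one additional projection, choosing these so that every element of the basis is used infinitely often. For any $f'\in H$ and $g\in\mathcal D$,
$$\|\pi_gf'-f_{l_j}\|\le\|f'-f_{l_j}\|+\rho(f_{l_j}).$$
Steps common to the two orbits do not increase the distance between them. The new orbit therefore stays within $1/4$ of the old one, and its norms are at least $1/4$. A norm limit of it would be orthogonal to the whole basis, and hence zero. This is impossible, which proves property 2. ∎
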